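# First-Order Distribution-Agnostic Meta-Learning Is PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-agnostic MAML trains an initialization against worst-case task weights. Its meta-gradient contains Hessians, which first-order rules such as FO-MAML and Reptile discard. We show that discarding them changes the complexity class of training. For least-squares tasks we prove a dichotomy over a broad class of update rules. If the rule is always parallel to the true meta-gradient, a rest point of training can be found in polynomial time. For every other rule the problem is PPAD-complete, however small the inner step size and however well conditioned the tasks. For $m$ strongly convex tasks, we prove that deterministic algorithms need $\delta^{-\Omega(m)}$ queries to find a $\delta$-accurate rest point of distribution-agnostic FO-MAML. Finally, we locate the exact boundary for ordinary FO-MAML. It converges linearly on all strongly convex tasks when the inner step size is below an explicit value $\alpha^*$, and above $\alpha^*$ its rest points are PPAD-hard to find, even for two tasks.

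## 1 Introduction

Model-Agnostic Meta-Learning (MAML) [Finn et al., 2017] evaluates an initialization $w$ by the loss that remains after $K$ gradient steps on a task. For task losses $f_1,\dots,f_m$, write

$$T_i(w)=w-\alpha\nabla f_i(w),\qquad F_i(w)=f_i(T_i^K(w)).$$

MAML minimizes a fixed weighted average of the $F_i$. Collins, Mokhtari and Shakkottai [2020] let an adversary choose the weights from the simplex $\Delta_m$:

$$\min_w\max_{p\in\Delta_m}\ \sum_i p_iF_i(w). \tag{1}$$

They prove polynomial convergence rates for a descent-ascent method, DA-MAML, without assuming that the tasks are similar.

Computing $\nabla F_i$ requires second derivatives. FO-MAML [Finn et al., 2017] and Reptile [Nichol et al., 2018] replace it by a combination of gradients from the inner loop, and Collins et al. [2020, Section 4.1] suggest the same substitution for (1). Its cost is usually described as a bias: training settles at a slightly wrong point. That description presumes an answer to a more basic question.

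*When the Hessian is dropped, can meta-training still be brought to rest efficiently?*

**Contributions.** The answer depends on who chooses the task weights.

- With worst-case weights, every inexact rule in a broad class leads to a PPAD-complete problem on least-squares tasks (Theorem 1). The class includes FO-MAML, Reptile and truncated backpropagation. For these three rules, either fixing the weights or restoring the Hessian makes the same instances convex programs.
- On strongly convex tasks, distribution-agnostic FO-MAML has an unconditional query lower bound that is exponential in $m$, for every inner step size (Theorem 2). True stationary points of the same instances can be found with polynomially many queries.
- With fixed weights and $\mu$-strongly convex, $M$-smooth tasks, one-step FO-MAML passes from linear convergence to PPAD-hardness at exactly the following step size (Theorem 3):

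$$\alpha^*=\frac{4\sqrt{\mu M}}{(M+\mu)\,(M-\mu+2\sqrt{\mu M})}. \tag{2}$$

The lower bounds concern the rest points themselves, so they also apply to step-size schedules, momentum, averaging and extragradient corrections. They do not say that first-order iterates must be far from optimal, and they are consistent with known guarantees of reaching a neighborhood of a solution.

## 2 Related Work

Fallah et al. [2020] show that FO-MAML reduces the true meta-gradient to a floor proportional to $\alpha$. Mishchenko et al. [2023] show that it reaches a neighborhood of the minimizer of an average of Moreau envelopes. Neither result decides whether the iterates settle inside that neighborhood. Wang et al. [2020] and Molybog and Lavaei [2020] study the landscape of the exact objective.

The closest works are Charles and Konečný [2021] and Charles and Rush [2022]. The first proves that, for quadratic tasks and fixed weights, first-order rules with constant coefficients perform gradient descent on a surrogate loss. It also expresses exact MAML as a rule of this form. The second shows that local-update fields need not be conservative for general losses. To our knowledge, no hardness result was known for the rest points of first-order meta-learning.

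PPAD is the complexity class of Brouwer fixed points and Nash equilibria [Papadimitriou, 1994]. Daskalakis et al. [2021] prove PPAD-completeness for constrained nonconvex-nonconcave min-max problems, whereas (1) is convex-linear in our Theorem 1. Anagnostides et al. [2026] find a transition from contraction to PPAD-hardness in performative prediction, similar in spirit to Theorem 3. Our reductions start from Chen et al. [2009] and Hirsch et al. [1989]. The positive half of Theorem 3 adapts the classical angle criterion for products of positive operators [Strang, 1962, Gustafson, 1968].

## 3 Problem Formulation

Fix an integer $K\ge1$ and rationals $0<\mu<M$ and $0<\alpha<1/M$. Every task is a $C^2$ function on $\mathbb R^d$ with $\mu I\preceq\nabla^2f\preceq MI$. A *least-squares task* has the form

$$f(w)=\tfrac12(w-\bar w)^\top A(w-\bar w)+c.$$

There are no constraints on $w$ and no sampling noise. Constants, including those in $O(\cdot)$, depend only on $K,\mu,M,\alpha$ and the update rule.

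An instance is *regular* if the tasks are $C^3$ and $|f_i(0)|$, $\|\nabla f_i(0)\|$ and $\sup\|\nabla^3f_i\|$ are at most a sufficiently large constant. A *query* returns the value, gradient and Hessian of one task at one point.

Write $\operatorname{gap}(\pi,p)=\max_i\pi_i-\langle p,\pi\rangle$ and $F=(F_1,\dots,F_m)$. Let $V_i(w)$ be the direction used in place of $\nabla F_i(w)$. A pair $(w,p)$ is an **$(\epsilon,\delta)$-rest point** if

$$\Big\|\sum_ip_iV_i(w)\Big\|\le\epsilon,\qquad \operatorname{gap}(F(w),p)\le\delta. \tag{3}$$

For $V_i=\nabla F_i$, this is the $(\epsilon,\delta)$-stationarity of Collins et al. When $p$ is fixed in advance, an *$\epsilon$-rest point* is a $w$ satisfying the first inequality.

## 4 Algorithm

First-order DA-MAML iterates

$$w^{t+1}=w^t-\eta_w\sum_ip_i^tV_i(w^t),\qquad p^{t+1}=\Pi_{\Delta_m}\big(p^t+\eta_pF(w^t)\big). \tag{4}$$

Its fixed points are exactly the $(0,0)$-rest points.

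We allow a general way of forming the directions. For a task $f$, let $\Gamma$ list the values $f(T^\ell w)$ and all inner products among the gradients $\nabla f(T^\ell w)$, for $0\le\ell\le J$. A *rule* sets

$$V(w)=\sum_{\ell=0}^J\gamma_\ell(\Gamma)\,\nabla f(T^\ell w).$$

The coefficients may therefore adapt to what the inner loop observes. Put $q_\Gamma(t)=\sum_\ell\gamma_\ell(\Gamma)(1-\alpha t)^\ell$.

**Assumption 1.** The map $\gamma$ is Lipschitz and sends rationals to rationals in polynomial time. There are constants $0<q_-\le q_+$ such that $q_-\le q_\Gamma(t)\le q_+$ for all $\Gamma$ and all $t\in[\mu,M]$.

The last condition says that, on a single least-squares task, the rule pulls toward the minimizer in every eigendirection.

### 4.1 Comparison to exact DA-MAML

On a least-squares task,

$$V(w)=A\,q_\Gamma(A)(w-\bar w),\qquad \nabla F(w)=A(I-\alpha A)^{2K}(w-\bar w). \tag{5}$$

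The standard methods correspond to the following polynomials, all of which satisfy Assumption 1.

| Method | $q(t)$ |
|---|---|
| Reptile | $\sum_{\ell<K}(1-\alpha t)^\ell$ |
| FO-MAML | $(1-\alpha t)^K$ |
| Backpropagation through the last $j<K$ steps [Shaban et al., 2019] | $(1-\alpha t)^{K+j}$ |
| Exact MAML | $(1-\alpha t)^{2K}$ |

Call a rule **exact** if $V(w)$ is a scalar multiple of $\nabla F(w)$ for every least-squares task and every $w$. With fixed weights, every row of the table has a unique rest point, given by a positive definite linear system.

## 5 Theoretical Results

We first record the hard problems that we use. An *$N$-smooth map*, for $N\ge1$, is a $C^3$ map from $\mathbb R^n$ to its unit ball whose first three derivatives have norm at most $N$. Longer proofs are in the appendices.

**Lemma 1.**

(a) Given a rational $n\times n$ matrix $B$ with rows of norm at most 1, it is PPAD-hard to find $s\in\Delta_n$ with $\operatorname{gap}(Bs,s)\le n^{-3}$.

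(b) For explicit $\mathrm{poly}(n)$-smooth maps $\Phi:\mathbb R^n\to\Delta_n$, it is PPAD-hard to find $z$ with $\|\Phi(z)-z\|\le n^{-3}/4$.

(c) There is an absolute $c>0$ such that the following holds for $n\ge4$ and $0<\nu<c$. For $O(n^5\nu^{-3})$-smooth maps $\Phi:\mathbb R^n\to\Delta_n$, a deterministic algorithm needs $(c/\nu)^{n-3}$ evaluations of $\Phi$ and its derivatives, in the worst case, to find $z$ with $\|\Phi(z)-z\|\le\nu/n$.

### 5.1 Least-squares setting

**Theorem 1 (Dichotomy).** Fix a rule satisfying Assumption 1. Consider the problem of finding an $(\epsilon,\delta)$-rest point of given rational least-squares tasks.

(a) If the rule is exact, the problem is solvable in polynomial time.

(b) Otherwise it is PPAD-complete. Hardness holds with $\epsilon=\delta=\Theta(m^{-12})$, even when all tasks are orthogonal transforms of one task whose minimizer has norm $O(1)$.

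The proof uses one task on which $V$ and $\nabla F$ are not parallel. Small rotations of this task can tilt the two vectors independently into new coordinates. We use the tilt of $V$ to make $w$ record the task weights, and the tilt of $\nabla F$ to give the adversary the payoffs of an arbitrary game.

**Corollary 1.** Under Assumption 1, every rule with $J<2K$ gives a PPAD-complete problem. The rule $V=\nabla f(T^{2K}w)$ gives a polynomial-time problem.

*Proof.* Let $A$ be diagonal with $2K+1$ distinct entries, and let $w-\bar w$ be the all-ones vector. If $V=c\nabla F$, then $q_\Gamma(t)-c(1-\alpha t)^{2K}$ has $2K+1$ roots, so it vanishes identically. When $J<2K$, this forces $c=0$ and $q_\Gamma=0$, contrary to Assumption 1. The second claim follows from (5). ∎

In particular, unless PPAD is solvable in polynomial time, no such rule built from the adaptation trajectory $w,Tw,\dots,T^Kw$ has a convergence rate polynomial in $m,d,1/\epsilon,1/\delta$.

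### 5.2 Strongly convex setting

From now on $K=1$ and $V_i(w)=\nabla f_i(T_iw)$, which is FO-MAML.

#### 5.2.1 Worst-case weights

**Proposition 1.** For every $N$-smooth $\Phi:\mathbb R^n\to\Delta_n$, there is a regular instance with $2n$ tasks $f_{i,\pm}$ on $\mathbb R^{n+1}$ with these properties.

1. It has an exact rest point.
2. Each query can be answered from $\Phi$ and its derivatives at one point.
3. For $\delta$ below a constant, every $(\delta,\delta)$-rest point satisfies $\|\Phi(s)-s\|^2=O(N\delta)$, where $s_i=p_{i,+}+p_{i,-}$.

**Theorem 2.** For every $\alpha\in(0,1/M)$ there is a constant $C$ such that the following holds for even $m\ge8$ and $\delta<m^{-C}$. On regular instances that have an exact rest point, every deterministic algorithm needs

$$(m^C\delta)^{-(m-6)/10}$$

queries in the worst case to find a $(\delta,\delta)$-rest point.

*Proof.* Apply Proposition 1 to the maps of Lemma 1(c), with $n=m/2$ and $\nu=(n^{C'}\delta)^{1/5}$. For a large constant $C'$, the bound $O(n^5\nu^{-3}\delta)$ is at most $(\nu/n)^2$. For a larger constant $C$, we have $\nu<c$, and $(c/\nu)^{n-3}$ is at least the stated quantity. ∎

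For comparison, on regular instances the $F_i$ have bounded sublevel sets, on which their first two derivatives are $O(1)$. Gradient descent on their log-sum-exp with temperature $\delta/\log m$ therefore finds a true $(\delta,\delta)$-stationary point in $O(m\log m/\delta^3)$ queries.

#### 5.2.2 Fixed weights

**Proposition 2.** Let $\alpha^*<\alpha<1/M$. For every $N$-smooth $\Phi$, there are a number $\tau=\Theta(1/N)$ and a regular instance $f_+,f_-$ on points $w=(x,z,y)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$ with these properties, where $V=(V_++V_-)/2$.

1. $V(0,z,0)=(0,\tau(z-\Phi(z)),0)$ whenever $\|z\|\le2$.
2. If $N\epsilon$ is below a constant, then $\|V(x,z,y)\|\le\epsilon$ implies $\|z-\Phi(z)\|=O(N\epsilon)$.
3. The tasks are explicit formulas in $\Phi$, and each query uses $\Phi$ and its derivatives at one point.

By property 1, FO-MAML on two strongly convex tasks can reproduce Euler's method for any smooth vector field on a ball, up to rescaling.

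To state the final result, set

$$\lambda=\frac{M+\mu}2,\quad r=\frac{M-\mu}2,\quad \vartheta_1=\arcsin\frac r\lambda,\quad\vartheta_2=\arcsin\frac{\alpha r}{1-\alpha\lambda}.$$

Since $\cos\vartheta_1=\sqrt{\mu M}/\lambda$, solving $\sin\vartheta_2=\cos\vartheta_1$ gives (2). Thus $\cos(\vartheta_1+\vartheta_2)$ has the sign of $\alpha^*-\alpha$, and $\alpha^*<1/M$.

**Theorem 3 (Sharp threshold).**

(a) Let $\alpha<\alpha^*$ and $\omega=\mu(1-\alpha M)\cos(\vartheta_1+\vartheta_2)$. For any tasks and any fixed weights, FO-MAML has a unique rest point. With $\eta_w=\omega/M^2$, each iteration multiplies the squared distance to it by at most $1-\omega^2/M^2$.

(b) Let $\alpha^*<\alpha<1/M$. For regular instances with two equally weighted tasks and an exact rest point, finding a $1/\mathrm{poly}(d)$-rest point is PPAD-hard. Deterministic algorithms need $2^{\Omega(d)}$ queries for it.

*Proof.* (a) Fix a task and points $w\ne w'$. Put $u=w-w'$, $v=Tw-Tw'$ and $g=\nabla f(Tw)-\nabla f(Tw')$. Since $\|\nabla^2f-\lambda I\|\le r$,

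$$\|v-(1-\alpha\lambda)u\|\le\alpha r\|u\|,\qquad\|g-\lambda v\|\le r\|v\|.$$

Hence the angle between $u$ and $v$ is at most $\vartheta_2$, and the angle between $v$ and $g$ is at most $\vartheta_1$. Also $\mu(1-\alpha M)\|u\|\le\|g\|\le M\|u\|$. It follows that $\langle g,u\rangle\ge\omega\|u\|^2$.

Every weighted average $V$ of the $V_i$ is therefore $\omega$-strongly monotone and $M$-Lipschitz. Expanding the square shows that $w\mapsto w-\eta_wV(w)$ is a contraction with the stated factor.

(b) Apply Proposition 2 to Lemma 1(b), and to Lemma 1(c) with $\nu=c/2$. An exact rest point exists by Brouwer's theorem and property 1. ∎

Part (a) also shows that the exponent in Theorem 2 has the right order when $\alpha<\alpha^*$. On regular instances, strong monotonicity makes the fixed-weight rest point $w(p)$ bounded and Lipschitz in $p$. Brouwer's theorem, applied to $p\mapsto\Pi_{\Delta_m}(p+F(w(p)))$, gives an exact rest point. For fixed $m$, searching a grid in $\Delta_m$ then finds a $(\delta,\delta)$-rest point with $O_m(\delta^{-(m-1)}\log(1/\delta))$ queries.

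## A Proof of Lemma 1

**(a)** Chen et al. [2009] prove that finding a $1/\ell$-approximate Nash equilibrium of an $\ell\times\ell$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard. We use the standard symmetrization. Shift the payoff matrices $X,Y$ into $[1,2]$, let $n=2\ell\ge4$, and put

$$B_0=\begin{pmatrix}0&X\\Y^\top&0\end{pmatrix},\qquad B=B_0/n.$$

Write a solution as $s=(ax,(1-a)y)$ with $x,y\in\Delta_\ell$. Its gap for $B_0$ is at most $n^{-2}$.

If $a\le1/4$, rows in the first block pay at least $3/4$ and rows in the second pay at most $1/2$. The gap would then be at least $3/16$. The case $a\ge3/4$ is symmetric, so $a(1-a)\ge3/16$. The gap is at least $a(1-a)$ times the sum of the players' regrets at $(x,y)$. Each regret is therefore at most $16/(3n^2)\le1/\ell$.

**(b)** Take the logit response $\Phi(z)=\operatorname{softmax}(2n^4Bz)$. For $s=\Phi(z)$,

$$\operatorname{gap}(Bs,s)\le\operatorname{gap}(Bz,s)+2\|s-z\|\le\frac{\log n}{2n^4}+2\|s-z\|.$$

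Now apply (a).

**(c)** We use the following form of the bound of Hirsch et al. [1989]. There are absolute constants $c_0,\Lambda>0$ such that, for $k\ge3$ and $\nu<c_0$, deterministically finding $\|G(u)-u\|_\infty\le\nu$ requires $(c_0/\nu)^{k-2}$ evaluations of $G$. Here $G$ ranges over the self-maps of $[0,1]^k$ that are $\Lambda$-Lipschitz in $\ell_\infty$.

Let $k=n-1$, and extend $G$ to $\mathbb R^k$ by clipping its argument to the cube. Choose a smooth $\beta\ge0$ supported in $[-3/4,3/4]$ whose integer translates sum to 1. Define

$$\tilde G(u)=\sum_{j\in\mathbb Z^k}G(\nu j)\prod_{l=1}^k\beta(u_l/\nu-j_l).$$

Then $\tilde G$ takes values in the cube and is within $\Lambda\nu$ of $G$. Its partial derivatives of order at most three are $O(\nu^{-3})$. At any point, $\tilde G$ and its derivatives depend on at most $2^k$ values of $G$.

Let the first $k$ coordinates of $\Phi(z)$ be $\tilde G(kz_{1:k})/k$, and let the last coordinate complete their sum to 1. This map is $O(n^5\nu^{-3})$-smooth. If $\|\Phi(z)-z\|\le\nu/n$, then clipping $kz_{1:k}$ gives a $(\Lambda+1)\nu$-approximate fixed point of $G$. Divide the cited bound by $2^k\le8^{n-3}$. ∎

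## B Proof of Theorem 1

### B.1 Exact rules

Each $F_i$ is a strongly convex quadratic. The dual function $D(p)=\min_w\sum_ip_iF_i(w)$ is concave. Its inner minimizer $w(p)$ solves a linear system, and $\nabla D(p)=F(w(p))$ is Lipschitz. Maximizing $D$ by the ellipsoid method therefore gives a $(0,\delta')$-stationary point $(w,p)$ in time polynomial in the input length and $\log(1/\delta')$.

By exactness and (5), $V_i(w)=c_i\nabla F_i(w)$ with each $c_i$ between two positive constants. (Take $c_i=1$ if both vectors vanish.) The weights $p_i'\propto p_i/c_i$ then give a $(0,O(\delta'))$-rest point.

### B.2 Membership in PPAD

Let $\bar V=\sum_ip_iV_i(w)$. On $[-R,R]^d\times\Delta_m$, consider the map

$$w^+=\Pi_{[-R,R]^d}(w-\bar V),\qquad p^+=\Pi_{\Delta_m}(p+F(w)).$$

It is computable in polynomial time and has a Lipschitz constant of polynomial bit length. For such self-maps of a polytope, finding a point that moves by at most a given $\nu\le1$ is in PPAD [Etessami and Yannakakis, 2010].

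At such a point, the projection inequalities give

$$\operatorname{gap}(F(w),p)\le(\sqrt2+\|F(w)\|)\nu,\qquad\langle\bar V,w^+\rangle\le\nu\|w^+\|.$$

Let $R_0=\max_i\|\bar w_i\|$. By (5),

$$\langle\bar V,w\rangle\ge\mu q_-\|w\|^2-Mq_+R_0\|w\|,\qquad\|\bar V\|\le Mq_+(\|w\|+R_0).$$

If $R$ is a large constant multiple of $1+R_0$, these inequalities exclude $\|w^+\|\ge R$. Hence $w^+$ is interior and $\|\bar V\|\le\nu$. A value of $\nu$ with polynomially many bits now gives (3).

### B.3 Hardness for inexact rules

**A witness.** Inexactness provides a task and a point at which $V$ and $\nabla F$ are linearly independent. Translate that point to the origin, diagonalize the Hessian, and delete the coordinates in which the minimizer is zero. After sign changes, the task is

$$\tfrac12(u+\xi)^\top A^\circ(u+\xi)+c,\qquad u\in\mathbb R^k,$$

with $A^\circ$ diagonal and every $\xi_j>0$. These operations preserve $\Gamma$. By continuity we may take all the data rational. They depend only on the fixed parameters.

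Let $g=V(0)$ and $h=\nabla F(0)$. By (5), every $h_j$ is positive. By linear independence, there are rational vectors $a,a'$ with

$$\langle a,g\rangle=0,\qquad\langle a,h\rangle=1,\qquad\langle a',g\rangle=1.$$

**The tasks.** Let $B$, with rows $b_i$, be an instance of Lemma 1(a), and let $\kappa>0$ be a small rational. Write $w=(u,z)\in\mathbb R^k\times\mathbb R^n$. Put $A=\operatorname{diag}(A^\circ,\mu I)$, $\bar\xi=(\xi,0)$ and

$$f(w)=\tfrac12(w+\bar\xi)^\top A(w+\bar\xi)+c.$$

For $i\in[n]$ and $\sigma\in\{\pm1\}^k$, define

$$X_i=\kappa\,b_ia^\top-\kappa^2e_ia'^\top,\qquad\Omega_i=\begin{pmatrix}0&-X_i^\top\\X_i&0\end{pmatrix},$$

$$U_{i\sigma}=\operatorname{diag}(\sigma,I)\,(I+\Omega_i/2)(I-\Omega_i/2)^{-1},\qquad f_{i\sigma}(w)=f(U_{i\sigma}^\top w).$$

Each $U_{i\sigma}$ is rational and orthogonal, and there are $m=2^kn=\Theta(n)$ tasks.

The product $(I+\Omega_i/2)(I-\Omega_i/2)^{-1}$ equals $I+\Omega_i+\Omega_i^2/2+O(\kappa^3)$, and $\Omega_i^2$ is block diagonal. Writing $\sigma v$ for the coordinatewise product, we get for $\|v\|=O(1)$

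$$U_{i\sigma}(v,0)=\big(\sigma v+O(\kappa^2),\ X_iv+O(\kappa^3)\big). \tag{6}$$

The choice of $a,a'$ gives

$$X_ig=-\kappa^2e_i,\qquad X_ih=\kappa b_i+O(\kappa^2). \tag{7}$$

Abbreviate $U=U_{i\sigma}$. By (5),

$$V_{i\sigma}(w)=UQ_{i\sigma}U^\top w+UQ_{i\sigma}\bar\xi. \tag{8}$$

Here $Q_{i\sigma}=Aq_\Gamma(A)$, with $\Gamma$ computed for $f$ at $U^\top w$. This matrix is diagonal with entries in $[\mu q_-,Mq_+]$. In particular, $UQ_{i\sigma}U^\top=Q_{i\sigma}+O(\kappa)$.

Since $\gamma$ is Lipschitz, $Q_{i\sigma}=Q^\circ+O(\|w\|)$ for bounded $w$, where $Q^\circ$ is the common value at $w=0$. We have $Q^\circ\bar\xi=(g,0)$, and the $z$-block of $Q^\circ$ is $q^\circ I$ for a constant $q^\circ>0$.

Similarly, let $\tilde A=A(I-\alpha A)^{2K}$, so that $\tilde A\bar\xi=(h,0)$. Expanding the quadratic $F_{i\sigma}$ and using (6) and (7) gives

$$F_{i\sigma}(w)=F^\circ(w)+\langle\sigma h,u\rangle+\kappa\langle b_i,z\rangle+O(\kappa^2\|w\|+\kappa\|w\|^2). \tag{9}$$

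The term $F^\circ(w)=c+\frac12\bar\xi^\top\tilde A\bar\xi+\frac12w^\top\tilde Aw$ is common to all tasks.

Now let $(w,p)$ be any $(\kappa^4,\kappa^4)$-rest point, and put $s_i=\sum_\sigma p_{i\sigma}$.

**Step 1: coarse bounds.** The $p$-average of $UQ_{i\sigma}U^\top$ is at least $\mu q_-I$, so (8) gives $\|w\|=O(1)$. Consequently

$$V_{i\sigma}(w)=Q_{i\sigma}(u+\sigma\xi,\ z)+O(\kappa). \tag{10}$$

Averaging the $z$-block gives $\|z\|=O(\kappa)$.

**Step 2: the adversary forces $u$ to be small.** Choose $j$ with $|u_j|=\|u\|_\infty$, and a sign $t$ with $tu_j=|u_j|$. Let $P$ be the total weight of the tasks with $\sigma_j=-t$. Multiply coordinate $j$ of (10) by $t$ and average:

$$(1-P)\mu q_-\xi_j-PMq_+\xi_j\le O(\kappa).$$

Thus $P$ is at least a positive constant.

By (9), flipping $\sigma_j$ in any of these tasks raises its loss by $2h_j|u_j|+O(\kappa\|w\|)$. The gap condition therefore gives

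$$P\big(2h_j|u_j|-O(\kappa\|w\|)\big)\le\kappa^4.$$

So $\|u\|=O(\kappa\|w\|+\kappa^4)$. For small $\kappa$, it follows that $\|w\|=O(\|z\|+\kappa^4)=O(\kappa)$.

**Step 3: $z$ records the weights.** Now $UQ_{i\sigma}U^\top=Q^\circ+O(\kappa)$ and $Q_{i\sigma}\bar\xi=(g+O(\|w\|),0)$. By (6)–(8), the $z$-block of $V_{i\sigma}(w)$ is

$$q^\circ z-\kappa^2e_i+O(\kappa\|w\|+\kappa^3).$$

Averaging gives $q^\circ z=\kappa^2s+O(\kappa\|z\|+\kappa^3)$. Hence

$$z=\kappa^2s/q^\circ+O(\kappa^3),\qquad\|w\|=O(\kappa^2).$$

**Step 4: the weights solve the game.** Substituting into (9),

$$\max_\sigma F_{i\sigma}(w)=F^\circ(w)+\sum_jh_j|u_j|+\frac{\kappa^3}{q^\circ}(Bs)_i+O(\kappa^4).$$

The first two terms do not depend on $i$. Therefore

$$\kappa^4\ge\max_{i,\sigma}F_{i\sigma}(w)-\sum_is_i\max_\sigma F_{i\sigma}(w)\ge\frac{\kappa^3}{q^\circ}\operatorname{gap}(Bs,s)-O(\kappa^4).$$

Thus $\operatorname{gap}(Bs,s)=O(\kappa)$. Taking $\kappa$ to be a small constant times $n^{-3}$ completes the reduction from Lemma 1(a). ∎

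## C Proof of Proposition 1

**The tasks.** Let $\rho=1-\alpha\lambda$ and $\pi(z)=(\Phi(z)-z)/(N+4)$. On $\|z\|\le3$, each $\pi_i$ and its first three derivatives are bounded by 1. For a large constant $L$, define on this ball

$$\psi_i(z)=\sqrt{L^2+\pi_i(z)-\|z-e_i\|^2}-L.$$

Implied constants below do not depend on $L$. The function $\psi_i$ and its first three derivatives are $O(1/L)$.

Fix a smooth cutoff $\chi$ that equals 1 on $[0,2]$ and is supported in $[0,3)$. For $w=(x,z)$, set

$$c_i(w)=-\frac\rho\alpha\,\chi(\|w\|)\,x\,\psi_i(z),\qquad\bar w_{i,\pm}=(\mp L,e_i),$$

$$f_{i,\pm}(w)=\frac\lambda2\|w-\bar w_{i,\pm}\|^2\pm c_i(w).$$

Each $c_i$ and its first three derivatives are $O(1/L)$. For large $L$, the Hessians therefore lie between $\mu I$ and $MI$, and the instance is regular. Property 2 is immediate.

**Locating a rest point.** For every $w$,

$$V_{i,\pm}(w)=\lambda\rho(w-\bar w_{i,\pm})+O(1/L),$$

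$$F_{i,\pm}(w)=\frac{\lambda\rho^2}2\|w-\bar w_{i,\pm}\|^2+O\big((1+\|w-\bar w_{i,\pm}\|)/L\big).$$

Let $(w,p)$ be a $(\delta,\delta)$-rest point, and put $P_\pm=\sum_ip_{i,\pm}$. Reflection in $x$ exchanges the two signs, so we may assume $x\ge0$. The first condition in (3) gives

$$\big(x+L(P_+-P_-),\ z-s\big)=O(1/L+\delta).$$

For large $L$ and small $\delta$, this implies $\|z\|\le3/2$, $x\le L+1$ and $P_-\ge1/3$. The second condition gives

$$\sum_ip_{i,-}\big(F_{i,+}(w)-F_{i,-}(w)\big)\le\delta. \tag{11}$$

Each difference in (11) equals $2\lambda\rho^2Lx+O(1)$. Hence $x=O(1/L)$ and $\|w\|<2$.

**Exact formulas.** For $\|w\|<2$, the adapted points have first coordinate $\mp\alpha\lambda L+O(1)$. They therefore lie outside the support of $c_i$, and

$$V_{i,\pm}(w)=\lambda\rho\big(x\pm(L+\psi_i),\ z-e_i\pm x\nabla\psi_i\big).$$

Outside that support $f_{i,\pm}=\|\nabla f_{i,\pm}\|^2/(2\lambda)$. The definition of $\psi_i$ then gives

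$$F_{i,\pm}(w)=\frac{\lambda\rho^2}2\Big[L^2+\pi_i(z)\pm2x\big(L+\psi_i+\langle z-e_i,\nabla\psi_i\rangle\big)+x^2(1+\|\nabla\psi_i\|^2)\Big].$$

Each difference in (11) is now at least $\lambda\rho^2Lx$, so $x=O(\delta/L)$. The $z$-block of the first condition gives $z=s+O(\delta)$. It follows that

$$F_{i,\pm}(w)=\frac{\lambda\rho^2}2\big(L^2+\pi_i(s)\big)+O(\delta),$$

and hence $\operatorname{gap}(\pi(s),s)=O(\delta)$. Since $\Phi(s)\in\Delta_n$,

$$\operatorname{gap}(\pi(s),s)\ge\langle\Phi(s)-s,\pi(s)\rangle=\frac{\|\Phi(s)-s\|^2}{N+4}.$$

This proves property 3. Finally, Brouwer's theorem gives a point $s=\Phi(s)$. By the exact formulas, $w=(0,s)$ with $p_{i,\pm}=s_i/2$ is an exact rest point. ∎

## D Proof of Proposition 2

**Two curvatures.** Consider the matrices

$$A=\lambda I+r\begin{pmatrix}-\sin\vartheta_1&\cos\vartheta_1\\\cos\vartheta_1&\sin\vartheta_1\end{pmatrix},\qquad\hat C=\lambda I+r\begin{pmatrix}\sin\vartheta_2&\cos\vartheta_2\\\cos\vartheta_2&-\sin\vartheta_2\end{pmatrix}.$$

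Both have eigenvalues $\mu$ and $M$, and

$$Ae_1=\lambda\cos\vartheta_1(\cos\vartheta_1,\sin\vartheta_1),\qquad(I-\alpha\hat C)e_1=(1-\alpha\lambda)\cos\vartheta_2(\cos\vartheta_2,-\sin\vartheta_2).$$

Define the affine functions $j_l(C)=[A(I-\alpha C)]_{ll}$ for $l=1,2$. Then $j_1(\hat C)$ is a positive multiple of $\cos(\vartheta_1+\vartheta_2)$. Since $\alpha>\alpha^*$, we have

$$j_1(\hat C)<0,\qquad A_{12}>0,\qquad\hat C_{11}>A_{11}.$$

Perturb $A$ and $\hat C$ to rational symmetric matrices with spectra inside $(\mu,M)$, preserving these strict inequalities.

Let $\omega_0=\mu(1-\alpha M)$. Then $A(I-\alpha A)\succeq\omega_0I$, so $j_1(A),j_2(A)\ge\omega_0$. For any $\tau\in(0,\omega_0]$, there is thus a matrix $C_\tau$ on the segment $[A,\hat C]$ with $j_1(C_\tau)=\tau$. Moreover,

$$j_1(C_\tau)+j_2(C_\tau)=\operatorname{tr}\big(A(I-\alpha C_\tau)\big)\ge2\omega_0.$$

Checking the two endpoints gives

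$$j_1(C)\ge\tau,\qquad j_2(C)\ge\omega_0\qquad\text{for all }C\in[A,C_\tau]. \tag{12}$$

Put $E=C_\tau-A$, and note that $E_{11}\ge0$.

**The tasks.** For a $2\times2$ matrix $C$, write $\bar C=\operatorname{diag}(\lambda,C\otimes I_n)$, acting on $(x,z,y)$.

Given a small constant $\zeta>0$, choose a nonincreasing $C^3$ cutoff $\chi$ such that $\chi=1$ on $[0,2]$, $\chi=0$ beyond some constant $R$, and

$$|t\chi'(t)|\le\zeta,\qquad|t^2\chi''(t)|\le\zeta.$$

A fixed piecewise-polynomial cutoff applied to $\log(t/2)/\log(R/2)$ has these properties when $R$ is large. Define

$$\varphi(w)=\tfrac12w^\top\bar Aw+\chi(\|w\|)\Big[\tfrac12w^\top(\bar C_\tau-\bar A)w+\frac\tau{\alpha A_{12}}\langle y,\Phi(z)\rangle\Big].$$

Choose $\tau=\Theta(1/N)$ small enough that the first three derivatives of the term containing $\Phi$, including its cutoff, are at most $\zeta M$.

The gradient and Hessian of $\chi(\|w\|)$ have norms at most $\zeta/\|w\|$ and $\zeta/\|w\|^2$. The product rule therefore gives

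$$\|\nabla^2\varphi(w)-\bar C(w)\|\le4\zeta M,\qquad C(w):=A+\chi(\|w\|)E\in[A,C_\tau]. \tag{13}$$

The spectra along $[A,\hat C]$ lie in a compact subinterval of $(\mu,M)$. We fix $\zeta$ at the outset so that (13) implies $\mu I\preceq\nabla^2\varphi\preceq MI$, and so that $4\zeta M\le\omega_0/2$.

Let $S(x,z,y)=(-x,z,-y)$ and $e=(1,0,0)$. For a large constant $L$, the tasks are

$$f_+(w)=Lx+\varphi(w),\qquad f_-(w)=f_+(Sw).$$

They are regular and satisfy property 3. Also $V_-(w)=SV_+(Sw)$.

**Locating a rest point.** We have $\nabla\varphi(w)=\bar Aw+O(1)$ everywhere. Hence, uniformly in $L$,

$$V_+(w)=(1-\alpha\lambda)Le+\bar A(I-\alpha\bar A)w+O(1).$$

The terms containing $L$ cancel in $V$. Thus $V(w)=Dw+O(1)$ for a matrix $D\succeq\omega_0I$. Every $w$ with $\|V(w)\|\le1$ lies in a ball about the origin whose radius $R_1\ge R$ does not depend on $L$.

Choose $L$ so large that $T_+$ sends this ball outside the ball of radius $R$. At those images $\nabla\varphi$ is exactly the linear map $\bar A$. Therefore, for $\|w\|\le R_1$,

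$$V(w)=\tfrac12\big(G(w)+SG(Sw)\big),\qquad G(w):=\bar A\big(w-\alpha\nabla\varphi(w)\big). \tag{14}$$

**The coordinates $x,y$.** Suppose $\|V(w)\|\le\epsilon\le1$. Write $w=w_0+v$, with $w_0=(0,z,0)$ and $v=(x,0,y)$. By (14),

$$\langle V(w),v\rangle=\tfrac12\int_{-1}^1v^\top\bar A\big(I-\alpha\nabla^2\varphi(w_0+tv)\big)v\,dt.$$

For $C\in[A,C_\tau]$, (12) gives

$$v^\top\bar A(I-\alpha\bar C)v=\lambda(1-\alpha\lambda)x^2+j_2(C)\|y\|^2\ge\omega_0\|v\|^2.$$

By (13) and $\alpha M<1$, the integrand is therefore at least $\omega_0\|v\|^2/2$. Hence $\|v\|\le2\epsilon/\omega_0$. Since $V$ is $M$-Lipschitz, $\|V(w_0)\|=O(\epsilon)$.

**The coordinate $z$.** For any $w_0=(0,z,0)$ with $t=\|z\|\le R_1$, differentiation gives

$$\nabla\varphi(w_0)=\bar C(w_0)w_0+\tfrac12E_{11}t\chi'(t)\,w_0+\Big(0,\,0,\,\frac{\tau\chi(t)}{\alpha A_{12}}\Phi(z)\Big).$$

Since $Sw_0=w_0$, (14) shows that only the $z$-block of $V(w_0)$ can be nonzero. That block equals

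$$\Big[j_1(C(w_0))-\frac\alpha2A_{11}E_{11}t\chi'(t)\Big]z-\tau\chi(t)\Phi(z).$$

For $t\le2$, this is $\tau(z-\Phi(z))$, which proves property 1.

For $t>2$, the bracket is at least $\tau$, by (12), $E_{11}\ge0$ and $\chi'\le0$. Since $\|\Phi\|\le1$, the block then has norm at least $\tau$. When $N\epsilon$ is small, this contradicts $\|V(w_0)\|=O(\epsilon)$. So $t\le2$, and $\|z-\Phi(z)\|=O(\epsilon/\tau)=O(N\epsilon)$, which proves property 2. ∎
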